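# On inclusion probabilities for confidence sets of causal models in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set of Gaussian causal models is obtained by keeping each directed acyclic graph that survives a likelihood-ratio test against the saturated model. Edgar and Battey (2026) studied which erroneous graphs survive when the number $d$ of variables is fixed and the truth approaches a point shared by the competing models. We determine the inclusion probability itself, for every graph, every covariance matrix and every sample size $n\ge d$. The test statistic is approximately its null version plus an independent compound Poisson variable, whose mean is twice the Kullback–Leibler divergence from the model. The error is at most a constant multiple of $(\log 2N)^3N^{-1/2}$, where $N$ is at least $n-1$ minus the largest number of parents. The constant depends only on the level, and the exponent $1/2$ is best possible. This yields a necessary and sufficient condition for inclusion at the nominal rate, and explicit limits at the borderline of detectability. When $d=o(n)$, no valid confidence set has asymptotically smaller worst-case inclusion probabilities. Over any family of $e^{o(d)}$ sparse graphs, the whole confidence set is asymptotically a Kullback–Leibler ball whose radius is governed by a single normal variable.

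*Some key words:* causation; confidence sets of models; high dimension; Kullback–Leibler divergence; likelihood ratio; Markov equivalence.

## 1 Introduction

Observational data rarely single out one causal explanation. Part of the ambiguity is permanent, since Markov equivalent directed acyclic graphs describe the same Gaussian distributions. Another part is due to the finite sample, and can be reported by listing every graph that the data fail to contradict. Edgar and Battey (2026) call such a list an inferential equivalence class. Its usefulness depends on which wrong graphs it tends to contain.

Their answer rests on the local geometry of Evans (2020). Two models are $c$-equivalent at a common point if the Hausdorff distance between them, within a ball of radius $\varepsilon$ about that point, is $o(\varepsilon^c)$. Suppose that the dimension is fixed and that the true distribution lies at distance $a\to0$ from such a point. The main result of Edgar and Battey, their Proposition 5.1, states that the erroneous model is included with probability tending to the nominal value $1-\alpha$ if $a\lesssim n^{-1/(2c)}$, and to zero otherwise.

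This leaves several questions open. An order of contact supplies a rate but no probability, and the intermediate probabilities seen in their simulations fall outside the statement. The number of variables is often comparable with the sample size, and then even strong effects may fail to exclude a wrong graph. It is not clear whether a different construction would exclude more. Finally, statements about one graph at a time do not describe a set drawn from very many candidates. We address all four questions, starting from a finite-sample approximation that places no restriction on the true covariance matrix.

## 2 Related literature and contributions

Confidence sets of regression models were developed by Ferrari and Yang (2015), Cox and Battey (2017) and Zheng et al. (2019). For causal structure, Wang et al. (2026) give confidence sets of orderings and Kang et al. (2026) give confidence regions for the equivalence class. R. Zhao (2026) uses likelihood-ratio screening of graphs in a fixed-dimensional study of intervals for causal effects. The closest work to ours is that of Edgar and Battey (2026) and Evans (2020).

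The null law of the likelihood ratio as a product of beta variables is classical; see Lauritzen (1996) and Andersson and Perlman (1998). So is the non-central chi-square limit under contiguous alternatives in fixed dimension (van der Vaart, 2000, ch. 16). In growing dimension the best understood case is the graph without edges, for which the statistic is the log-determinant of a sample correlation matrix. Jiang and Yang (2013) proved its null central limit theorem, and Jiang (2019) treated alternatives under an eigenvalue condition. H. Zhao (2026a,b) obtained the limit for arbitrary correlation matrices, together with Berry–Esseen bounds. The edgeless case of Corollary 5.4(b) below is therefore not new. He et al. (2021) located the breakdown of chi-square calibration for this and other classical tests.

Our main result, Theorem 5.1, covers all directed acyclic graphs, whose models are in general curved exponential families. A single approximation applies from $d=2$ to $d=n$, which no normal approximation can do. Corollaries 5.3 and 5.4 recover the sufficiency part of Edgar and Battey's proposition and replace its converse, which needs amendment, by an exact criterion. Theorem 5.5 proves minimax optimality with the sharp constant for $d=o(n)$. Theorem 6.1 describes the confidence set as a whole.

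We use several existing ideas. At each vertex we condition as in Fisher's (1928) treatment of the multiple correlation coefficient. The chi-square law with zero degrees of freedom is that of Siegel (1979). The lower bound follows the Bayesian method of Ingster and Suslina (2003), used for covariance testing by Cai and Ma (2013) and Butucea and Zgheib (2016). The new work lies in controlling the dependence between vertices under an erroneous model, uniformly in the graph, the dimension and the covariance matrix. Proofs are in the appendices.

## 3 Some initial insights from a chain

Let the truth be the chain $Y^1\to Y^2\to\cdots\to Y^d$, with unit variances and correlation $\rho$ between neighbours. Consider another orientation $H$ of the same path, having $h\ge1$ colliders, that is, vertices with two incoming arrows. All these orientations are $c$-equivalent to the chain at $\rho=0$ for every $c<2$ (Evans, 2020, Theorem 4.2).

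The variance of $Y^j$ is $1-\rho^2$ given one neighbour and $(1-\rho^2)/(1+\rho^2)$ given both. By formula (3) below, twice the Kullback–Leibler divergence from the truth to the model of $H$ is
$$D=-h\log(1-\rho^4).$$
The model imposes $\nu=(d-1)(d-2)/2$ constraints. Write $F_{\nu,\lambda}$ for the distribution function of the non-central chi-square law $\chi^2_\nu(\lambda)$, $q_\nu$ for the $1-\alpha$ quantile of $\chi^2_\nu$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The results of §5 give the following.

| regime | inclusion probability of $H$, up to $o(1)$ | borderline |
|---|---|---|
| $d$ fixed | $F_{\nu,nD}(q_\nu)$ | $\rho\asymp n^{-1/4}$ |
| $d\to\infty$, $d/n\to0$ | $\Phi(z_\alpha-nD/d)$ | $\rho\asymp\{d/(nh)\}^{1/4}$ |
| $d/n\to y\in(0,1)$ | $\Phi[z_\alpha-D/\{-2y-2\log(1-y)\}^{1/2}]$ | $D\asymp1$ |
| $d=n$ | $\Phi\{z_\alpha-D/(2\log n)^{1/2}\}$ | $D\asymp(\log n)^{1/2}$ |

Thus the order of contact ceases to determine the threshold once $d$ grows. At $d=n$, a graph with one false collider is retained at the nominal rate for any fixed $\rho$.

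The first row also shows why the converse in Edgar and Battey's proposition needs amendment. Take $d=3$ and $\alpha=0.05$. With $\rho=n^{-1/4}$ the inclusion probability tends to $F_{1,1}(q_1)\approx0.83$, which is neither nominal nor zero. With $\rho=n^{-1/4}/\log n$ it tends to $0.95$, although $\rho\gg n^{-1/(2c)}$ for every $c<2$.

## 4 Construction and calibration of the confidence set

We observe $n\ge d$ independent copies $Y_1,\dots,Y_n$ of $Y=(Y^1,\dots,Y^d)^{\mathrm T}\sim N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix. Put $S_n=n^{-1}\sum_iY_iY_i^{\mathrm T}$.

Let $H$ be a directed acyclic graph and $m(H)$ the set of covariance matrices in its Gaussian model. Number the vertices so that parents precede children. Vertex $j$ has $p_j$ parents, forming the set $\mathrm{pa}(j)$, and $r_j=j-1-p_j$ other predecessors. The number of constraints is $\nu=\sum_jr_j$, and we assume $\nu\ge1$. Put
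$$\mathcal A=\{j:r_j\ge1\},\qquad k_j=n-1-p_j.$$

The log-likelihood ratio statistic against the saturated model is $nT$, where
$$T=\sum_{j\in\mathcal A}\log\frac{\mathrm{RSS}\{j\mid\mathrm{pa}(j)\}}{\mathrm{RSS}(j\mid1,\dots,j-1)}\tag{1}$$
and RSS denotes a residual sum of squares. Let $B_k$ be minus the logarithm of a $\mathrm{Beta}(k/2,1/2)$ variable. For every $\Sigma\in m(H)$, Lemma A.1 shows that $T$ has the law of
$$T_0=\sum_{j\in\mathcal A}\ \sum_{k=n-j+1}^{k_j}B_{jk},\tag{2}$$
where the $\nu$ terms are independent and $B_{jk}$ is distributed as $B_k$. Let $\mu$, $\sigma^2$ and $x_H$ be the mean, variance and $1-\alpha$ quantile of $T_0$.

We study the two sets
$$\mathcal M=\{H:T\le x_H\},\qquad\mathcal M_\chi=\{H:nT\le q_\nu\}.$$
The second is that of Edgar and Battey. The first includes any correct graph with probability exactly $1-\alpha$. Both are unions of Markov equivalence classes, because $T$ depends on $H$ only through $m(H)$.

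## 5 Inferential equivalence and Kullback–Leibler divergence

### 5.1 Notation and definitions

The population analogue of (1) is
$$D=\sum_{j\in\mathcal A}D_j,\qquad D_j=\log\frac{\operatorname{var}(Y^j\mid Y^{\mathrm{pa}(j)})}{\operatorname{var}(Y^j\mid Y^1,\dots,Y^{j-1})}.\tag{3}$$
It is twice the smallest Kullback–Leibler divergence from $N(0,\Sigma)$ to a member of the model. The effective sample size is
$$N=\min_{j\in\mathcal A}k_j.$$
Always $N\ge n-d+1$. If the number of parents is bounded then $N=n-O(1)$, even when $d=n$.

Let $\chi^2_0(\lambda)$ denote a $\chi^2_{2K}$ variable in which $K$ is Poisson with mean $\lambda/2$. Define, with terms independent of each other and of $T_0$,
$$J=\sum_{j\in\mathcal A}k_j^{-1}\chi^2_0(k_jD_j).\tag{4}$$
This compound Poisson variable has mean $D$ and variance $4\sum_jD_j/k_j$.

Throughout, $C$ denotes an absolute constant whose value may change between occurrences. In asymptotic statements $\alpha$ is fixed, while $d$, $H$ and $\Sigma$ may vary arbitrarily with $n$.

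### 5.2 Divergence and properties of the confidence set

**Theorem 5.1.** *For all $n\ge d$, all graphs $H$, all positive definite $\Sigma$ and all real $x$,*
$$\bigl|\operatorname{pr}(T\le x)-\operatorname{pr}(T_0+J\le x)\bigr|\le C\Bigl\{1+\frac{(x-\mu)_+}{\sigma}\Bigr\}\frac{(\log2N)^3}{N^{1/2}}.\tag{5}$$
*In particular,*
$$\bigl|\operatorname{pr}(H\in\mathcal M)-\operatorname{pr}(T_0+J\le x_H)\bigr|\le\frac{C(\log2N)^3}{(\alpha N)^{1/2}}.\tag{6}$$
*The same bound holds for $\mathcal M_\chi$, with $q_\nu/n$ in place of $x_H$.*

The approximation uses $\Sigma$ only through the numbers $D_j$. No approximation with that property has a better exponent.

**Proposition 5.2.** *Let $d=3$, let $H$ have no edges, and let $\gamma>0$. No function of $(n,x,D_2,D_3)$ approximates $\operatorname{pr}(T\le x)$, uniformly in $x$ and $\Sigma$, with error $O[\{1+(x-\mu)_+/\sigma\}N^{-1/2-\gamma}]$.*

Theorem 5.1 identifies exactly which erroneous models are retained at the nominal rate.

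**Corollary 5.3.** *Suppose that $N\to\infty$. Then $\operatorname{pr}(H\in\mathcal M)\to1-\alpha$ if and only if $D/\sigma\to0$. If $D/\sigma\to\infty$, then $\operatorname{pr}(H\in\mathcal M)\to0$.*

In two broad regimes only the total divergence matters.

**Corollary 5.4.** *(a) If $d/n\to0$ then, with $b=n\mu-\nu$,*
$$\operatorname{pr}(H\in\mathcal M)=F_{\nu,nD}(q_\nu)+o(1),\qquad\operatorname{pr}(H\in\mathcal M_\chi)=F_{\nu,nD}(q_\nu-b)+o(1).$$

*(b) If $d-\max_jp_j\to\infty$ then, for any $n\ge d$,*
$$\operatorname{pr}(H\in\mathcal M)=\Phi(z_\alpha-D/\sigma)+o(1).$$

**Remark 5.1.** For fixed $d$ we have $b\to0$. For either set, the inclusion probability then tends to $1-\alpha$ if and only if $nD\to0$, and to zero if and only if $nD\to\infty$. Under $c$-equivalence with $a\lesssim n^{-1/(2c)}$, the distance from $\Sigma$ to $m(H)$ is $o(n^{-1/2})$, so $nD\to0$. This is the sufficiency statement of Edgar and Battey.

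For a three-variable collider with coefficients $0.25$ and $n=100$, they report simulated inclusion probabilities near $0.9$ and $0.35$ for their models 2 and 5. With unit error variances, part (a) gives $0.91$ and $0.33$.

**Remark 5.2.** Suppose $d/n\to0$. Lemma A.2(a) gives $0\le b\le C\nu d/n$, so $\mathcal M_\chi$ is valid for every graph if $d^2/n\to0$. With boundedly many parents and $d\to\infty$, it gives $b\asymp d^3/n$ and $\nu\asymp d^2$. The coverage of $\mathcal M_\chi$ then tends to zero if $d^2/n\to\infty$, which is why we calibrate by (2).

### 5.3 Limits on any confidence set

The probabilities in Corollary 5.4(a) cannot be lowered uniformly by another construction. The non-trivial range is $nD\asymp\nu^{1/2}$.

**Theorem 5.5.** *Suppose that $d/n\to0$ and $\lambda\asymp\nu^{1/2}$, and let $\Sigma_0\in m(H)$ be arbitrary. Let $\mathcal M'$ be any set of graphs computed from the data such that $\operatorname{pr}_{\Sigma_0}(H\in\mathcal M')\ge1-\alpha-o(1)$. Then, for every $\varepsilon>0$,*
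$$\sup_{\Sigma:\ |nD/\lambda-1|\le\varepsilon}\operatorname{pr}_\Sigma(H\in\mathcal M')\ge F_{\nu,\lambda}(q_\nu)-o(1).$$

By Corollary 5.4(a), $\mathcal M$ attains this bound as $\varepsilon\downarrow0$, for every sequence of graphs.

## 6 Many causal models at once

Let $\mathcal H$ be a deterministic family of candidate graphs, not necessarily sharing an ordering. A subscript $H$ now indicates dependence on the graph. Let $\sigma_*$ be the value of $\sigma$ for the graph without edges, and put
$$W=\operatorname{tr}(\Sigma^{-1}S_n)-\log\det(\Sigma^{-1}S_n)-d,\qquad Z=(W-EW)/\sigma_*.$$
The variable $Z$ measures how far the saturated model overfits. It involves no candidate graph, and its law is free of $\Sigma$.

**Theorem 6.1.** *Let $n\ge d\to\infty$. Suppose that each graph in $\mathcal H$ has at most $s$ edges and at most $n/2$ parents per vertex, and that*
$$(d+s)\log(d\,|\mathcal H|)=o(d^2).\tag{7}$$
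*Then $Z$ converges in distribution to $N(0,1)$. For every $\varepsilon>0$, with probability tending to one uniformly in $\Sigma$,*
$$\{H\in\mathcal H:D_H\le\sigma_*(z_\alpha-Z-\varepsilon)\}\ \subseteq\ \mathcal M\cap\mathcal H\ \subseteq\ \{H\in\mathcal H:D_H\le\sigma_*(z_\alpha-Z+\varepsilon)\}.$$

The inclusion events are therefore asymptotically nested, and multiplicity has no effect. Up to $o(1)$, all members of a subfamily are included with probability $\Phi(z_\alpha-\max D_H/\sigma_*)$, and at least one is included with probability $\Phi(z_\alpha-\min D_H/\sigma_*)$. If $\mathcal H$ contains a correct graph, then $\mathcal M\cap\mathcal H$ is empty with probability tending to $\alpha$.

For $s=O(d)$, condition (7) reads $|\mathcal H|=e^{o(d)}$. It holds for the orientations in §3 with at most $h_0=o(d)$ colliders, since these have at most $2h_0+1$ changes of direction. Among them, inclusion is asymptotically decided by the number of colliders, irrespective of their positions. Remark B.1 shows that the conclusion can fail when $|\mathcal H|=2^{d-1}$.

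## 7 Concluding discussion

Local geometry affects the inclusion of a Gaussian causal model through the divergences (3). Once these are known, the inclusion probability is known to within (6), whether or not the effects are weak. Dimension enters through the null law (2), whose standard deviation is the resolution of the confidence set.

We do not know whether the logarithmic factor in (5) can be removed, and we have not evaluated the constant. Optimality is proved only for $d=o(n)$; the results of Cai and Ma (2013) for the identity hypothesis suggest that it fails when $d\asymp n$. Gaussianity is used throughout, so the mixtures considered by Edgar and Battey are not covered.

## A Proofs for Section 5

### A.1 Preliminary lemmas

Let $y_j\in\mathbb R^n$ hold the observations on $Y^j$, and let $\mathcal F_j$ be generated by $y_1,\dots,y_j$. Let $P_j$ and $\Pi_j$ be the orthogonal projections onto the span of the parent columns and the span of $y_1,\dots,y_{j-1}$.

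Let $e_j\in\mathbb R^n$ hold the standardised errors in the population regression of $Y^j$ on all its predecessors. Then $e_j$ is standard normal and independent of $\mathcal F_{j-1}$. Put $V_j=\|(I-\Pi_j)e_j\|^2$ and $\tau_j=\exp(D_j)-1$.

**Lemma A.1.** *There is a representation*
$$T=\sum_{j\in\mathcal A}(L_j+R_j),\qquad R_j=\log\Bigl[1+\frac{\{Z_j+(\tau_jX_j)^{1/2}\}^2}{Q_j}\Bigr],$$
*in which $X_j\sim\chi^2_{k_j+1}$ is $\mathcal F_{j-1}$-measurable. The variables*
$$Z_j\sim N(0,1),\qquad Q_j\sim\chi^2_{k_j},\qquad L_j\sim\sum_{k=n-j+1}^{k_j-1}B_{jk}$$
*are $\mathcal F_j$-measurable, mutually independent, and jointly independent of $\mathcal F_{j-1}$. Moreover $Q_j+Z_j^2=\|(I-P_j)e_j\|^2$ and $L_j=\log(Q_j/V_j)$.*

*Proof.* Let $\omega_j^2=\operatorname{var}(Y^j\mid Y^1,\dots,Y^{j-1})$. The difference between the population regressions of $Y^j$ on its predecessors and on its parents is independent of the parents and has variance $\omega_j^2\tau_j$. Hence
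$$(I-P_j)y_j/\omega_j=(I-P_j)(\tau_j^{1/2}w_j+e_j),$$
where $w_j$ is a fixed linear combination of $y_1,\dots,y_{j-1}$ that is standard normal and independent of the parent columns. If $\tau_j=0$, take any such combination; one exists because $r_j\ge1$. Define
$$X_j=\|(I-P_j)w_j\|^2,\qquad Z_j=X_j^{-1/2}e_j^{\mathrm T}(I-P_j)w_j,$$
and define $Q_j$ and $L_j$ by the identities in the statement. The ratio in (1) is then $[Q_j+\{Z_j+(\tau_jX_j)^{1/2}\}^2]/V_j$.

Condition on $\mathcal F_{j-1}$. The vector $(I-P_j)w_j$ lies in the $r_j$-dimensional range of $\Pi_j-P_j$. So $V_j\sim\chi^2_{n-j+1}$, $Z_j$, and the other $r_j-1$ coordinates of $e_j$ in that range are independent, with laws free of the conditioning.

The squares of those coordinates sum to $Q_j-V_j$. Add them to $V_j$ one at a time. The successive ratios are independent beta variables, independent of the total $Q_j$, which gives the law of $L_j$. ∎

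Call a random variable *elementary* if it is distributed as $B_k$ or as $\{\delta+k^{-1/2}N(0,1)\}^2$, for some real $\delta$ and $k\ge1$.

**Lemma A.2.** *(a) In law, $B_k=\chi^2_1/k+B_k'$ with independent terms, where $B_k'\ge0$, $EB_k'\le1/(2k^2)$ and $\operatorname{var}B_k'\le2/k^3$. Thus $2/k^2\le\operatorname{var}B_k\le4/k^2$. The third cumulant of $B_k$ is at most $16/k^3$.*

*(b) If $U$ is a sum of independent elementary variables and has variance $v$, then for $\varepsilon,t>0$,*
$$\sup_x\operatorname{pr}(|U-x|\le\varepsilon v^{1/2})\le C\varepsilon^{1/2},\qquad\operatorname{pr}(U\le EU-t)\le e^{-t^2/(2v)}.$$
*The second bound also holds for $U=T_0+J$.*

*(c) If $U_1,U_2$ are independent sums as in (b), with variances $v_1,v_2>0$, then*
$$\sup_x\operatorname{pr}\{|U_1+U_2-x|\le\varepsilon(v_1v_2)^{1/4}\}\le C\varepsilon\log(2+1/\varepsilon).$$

*(d) The density of $T_0$ is unimodal.*

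*Proof.* Differentiate the logarithm of the beta moment formula and use Gauss's integral for the digamma function. This gives
$$\log Ee^{-\theta B_k}=-\int_0^\infty(1-e^{-\theta x})\pi_k(x)\,dx,\qquad\pi_k(x)=\frac{e^{-kx/2}}{x(1+e^{-x/2})}.$$
The Lévy density of $\chi^2_1/k$ is $e^{-kx/2}/(2x)$. Subtracting it from $\pi_k$ leaves $e^{-kx/2}\tanh(x/4)/(2x)$, which lies between $0$ and $e^{-kx/2}/8$. Also $\pi_k(x)\le e^{-kx/2}/x$. Since cumulants are moments of the Lévy density, (a) follows.

By (a), the characteristic function $\phi$ of $B_k$ satisfies $|\phi(t)|^{-4}\ge1+4t^2/k^2\ge1+t^2\operatorname{var}B_k$. The other elementary variable has variance $2/k^2+4\delta^2/k$ and satisfies
$$|\phi(t)|^{-4}=\Bigl(1+\frac{4t^2}{k^2}\Bigr)\exp\Bigl(\frac{8t^2\delta^2/k}{1+4t^2/k^2}\Bigr)\ge1+\frac{4t^2}{k^2}+\frac{8t^2\delta^2}{k}.$$
Multiplying these bounds gives $|\phi_U(t)|\le(1+vt^2)^{-1/4}$. By the Cauchy–Schwarz inequality,
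$$|\phi_{U_1+U_2}(t)|\le\{1+(v_1v_2)^{1/2}t^2\}^{-1/2}.$$
Esseen's inequality (Petrov, 1995, ch. 1) states that $\sup_x\operatorname{pr}(|U-x|\le a)\le Ca\int_{|t|\le1/a}|\phi_U(t)|\,dt$. It yields (c) and the first bound in (b).

All variables in (b) are infinitely divisible with positive jumps only. As $e^{-y}-1+y\le y^2/2$ for $y\ge0$, we have $\log Ee^{-\theta(U-EU)}\le\theta^2v/2$ for $\theta\ge0$. This gives the second bound.

Finally, $x\pi_k(x)=\{e^{kx/2}+e^{(k-1)x/2}\}^{-1}$ is decreasing, so $T_0$ is self-decomposable (Sato, 1999, Corollary 15.11). Every self-decomposable law on the line is unimodal (Yamazato, 1978). ∎

Part (a) implies
$$\sigma^2\ge2\sum_{j\in\mathcal A}k_j^{-2},\qquad N^{-1}\le\sigma,\qquad\operatorname{var}J\le4D/N\le4\sigma D.\tag{8}$$
Furthermore $k_j\ge\max(N,n-j+1)$, and the numbers $n-j+1$ are distinct positive integers. So, for $N$ above an absolute constant,
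$$\sum_{j\in\mathcal A}k_j^{-2}\le C/N,\qquad\sum_{j\in\mathcal A}(\log k_j)^4k_j^{-2}\le C(\log N)^4/N.\tag{9}$$

The terms $R_j$ are dependent, through the $X_j$. We compare them with the independent terms
$$R_j^\circ=(D_j^{1/2}+k_j^{-1/2}Z_j)^2.$$
Write $\ell=\log N$ and $\eta_j=C_0(k_j^{-1}\log k_j)^{1/2}$, where $C_0$ is a sufficiently large absolute constant.

**Lemma A.3.** *Let $N$ exceed a suitable absolute constant, and fix $\mathcal I\subseteq\mathcal A$. With probability at least $1-C/N$,*
$$|R_j^{1/2}-(R_j^\circ)^{1/2}|\le C\eta_j(D_j^{1/2}+\eta_j)\quad\text{for all }j\in\mathcal A,\tag{10}$$
*and*
$$\Bigl|\sum_{j\in\mathcal I}(R_j-R_j^\circ)\Bigr|\le C\ell^{1/2}\sum_{j\in\mathcal I}\eta_jD_j+C\ell^2N^{-1/2}\Bigl(\sum_{j\in\mathcal I}k_j^{-2}\Bigr)^{1/2}.\tag{11}$$

*Proof.* Fix $j$ and suppress it where convenient. Put $x=X/k-1$, $y=Q/k-1$, $z=k^{-1/2}Z_j$ and $\delta=D_j^{1/2}$. Let $E_j$ be the event that $|x|,|y|,|z|\le\eta$. Normal and chi-square tail bounds give $\operatorname{pr}(E_j^c)\le Ck^{-2}$. By (9), all the $E_j$ hold with probability at least $1-C/N$. The expansions below are made on $E_j$, with absolute implied constants.

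Let $g(t)=\operatorname{sgn}(t)\{\log(1+t^2)\}^{1/2}$. This function is smooth, $g'(t)=1+O(t^2)$, and $tg'(t)$ is bounded. We have $\delta=g(\tau^{1/2})$ and $R=g(t)^2$, where
$$t=\frac{z+\{\tau(1+x)\}^{1/2}}{(1+y)^{1/2}}=\tau^{1/2}+z+O\{\eta(\tau^{1/2}+\eta)\}.$$
If $\tau\le1$, then $\tau^{1/2}\asymp\delta$ and the mean value theorem gives
$$g(t)=\delta+z+O\{\eta(\delta+\eta)\}.\tag{12}$$
If $\tau>1$, then $t=\tau^{1/2}\{1+O(\eta)\}$ and so $g(t)=\delta+O(\eta)$. Since $\delta^2>\log2$, (12) holds again. This proves (10).

Let $\Delta_j=(R_j-R_j^\circ)1_{E_j}$. By (12),
$$|\Delta_j|\le C\eta(\delta+\eta)^2\le C(\eta\delta^2+\eta^3).\tag{13}$$
We claim that
$$|E(\Delta_j\mid\mathcal F_{j-1})|\le C(\eta\delta^2+\eta^4).\tag{14}$$
For $\delta\ge\eta$ this follows from (13). For $\delta<\eta$ we have $R=t^2+O(\eta^4)$ and $\tau^{1/2}=\delta+O(\eta^3)$, whence
$$R-R^\circ=-z^2y+2z\delta\Bigl\{\frac{(1+x)^{1/2}}{1+y}-1\Bigr\}+O(\eta\delta^2+\eta^4).$$
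The second term is odd in $z$, and $E_j$ is symmetric in $z$, so this term contributes nothing to the conditional mean. Since $Ey=0$, the first term contributes at most
$$|E(y1_{|y|>\eta})|\le(2/k)^{1/2}\operatorname{pr}(|y|>\eta)^{1/2}$$
multiplied by $Ez^2=1/k$. This product is $O(k^{-5/2})=O(\eta^4)$, proving (14).

By (13) and the Azuma–Hoeffding inequality, with probability at least $1-2/N$,
$$\Bigl|\sum_{\mathcal I}\{\Delta_j-E(\Delta_j\mid\mathcal F_{j-1})\}\Bigr|\le C\ell^{1/2}\Bigl\{\sum_{\mathcal I}\eta_jD_j+\Bigl(\sum_{\mathcal I}\eta_j^6\Bigr)^{1/2}\Bigr\}.$$
Here $\eta_j^6\le C\ell^3N^{-1}k_j^{-2}$. By the Cauchy–Schwarz inequality and (9),
$$\sum_{\mathcal I}\eta_j^4\le C\ell^2N^{-1/2}\Bigl(\sum_{\mathcal I}k_j^{-2}\Bigr)^{1/2}.$$
Together with (14), these bounds give (11). ∎

### A.2 Proofs of main results

*Proof of Theorem 5.1.* We may assume that $N$ exceeds any given absolute constant. Put
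$$T^\circ=\sum_{\mathcal A}(L_j+R_j^\circ),\qquad\kappa=D/\sigma,\qquad\varepsilon=C_1\ell(\ell+\kappa)N^{-1/2},$$
with $C_1$ a large absolute constant. The variable $T^\circ$ is a sum of $\nu$ independent elementary terms. Its variance $v$ satisfies $\sigma^2/2\le v\le\sigma^2+4\sigma D$. By (11), with probability at least $1-C/N$,
$$|T-T^\circ|\le C(\ell D+\ell^2\sigma)N^{-1/2}\le\varepsilon\sigma.\tag{15}$$

**Step 1.** We show that
$$\sup_x|\operatorname{pr}(T\le x)-\operatorname{pr}(T^\circ\le x)|\le C\varepsilon\ell.\tag{16}$$
This is trivial if $\kappa>N^{1/2}$, so assume otherwise.

Suppose first that every $R_j^\circ$ has variance at most $8v/9$. The same holds for each term $B_{jk}$ of $T^\circ$: its variance is at most $4/k^2$, while the next term at the same vertex has variance at least $2/(k+1)^2\ge1/(2k^2)$.

The terms can therefore be split into two groups, each of variance at least $v/9$. Indeed, either one term has variance at least $v/9$ and forms a group, or terms can be accumulated until their variance lies in $[v/9,2v/9]$. Lemma A.2(c) now gives $\operatorname{pr}(|T^\circ-x|\le\varepsilon\sigma)\le C\varepsilon\ell$. With (15), this proves (16).

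Suppose instead that $v_1=\operatorname{var}R_i^\circ=2/k_i^2+4D_i/k_i$ exceeds $8v/9$ for some $i$. Then $v_1\ge4\sigma^2/9$. Since $1/k_i\le\sigma$, it follows that $\sigma\le C(1+\kappa)/k_i$. Using (8), we deduce
$$\sigma\le C(1+\kappa)/N,\qquad k_i\le CN^{3/2},\qquad D_i\le C(1+\kappa)^2/N.\tag{17}$$
Hence the right side of (10), for $j=i$, is at most $a=\varepsilon k_i^{-1/2}$.

Let $\mathcal I=\mathcal A\setminus\{i\}$, $U=T^\circ-R_i^\circ$, $v_2=\operatorname{var}U$ and $s_0=(v_1v_2)^{1/4}$. Then
$$\sum_{\mathcal I}(k_j^{-2}+D_j/k_j)\le v_2\le s_0^2,\qquad\sigma^{1/2}v_2^{1/4}\le Cs_0.$$
We have $\eta_j\le C\ell^{1/2}N^{-1/4}k_j^{-1/4}$. Hölder's inequality and (17) therefore give
$$\sum_{\mathcal I}\eta_jD_j\le C\ell^{1/2}N^{-1/4}v_2^{1/4}D^{3/4}\le C\ell^{1/2}N^{-1/4}s_0\,\sigma^{1/4}\kappa^{3/4}\le C\ell^{1/2}(1+\kappa)N^{-1/2}s_0.$$
So the right side of (11) is at most $\varepsilon s_0$. Writing $\xi=(R_i^\circ)^{1/2}$, we obtain, with probability at least $1-C/N$,
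$$(\xi-a)_+^2+U-\varepsilon s_0\le T\le(\xi+a)^2+U+\varepsilon s_0.$$

The variable $\xi$ is independent of $U$ and has density at most $k_i^{1/2}$. Replacing $(\xi\pm a)_+^2$ by $\xi^2$ thus changes the distribution function of either bound by at most $\varepsilon$. Removing the shift $\pm\varepsilon s_0$ then changes it by at most $C\varepsilon\ell$, by Lemma A.2(c); if $v_2=0$ there is no shift. This proves (16).

**Step 2.** Let $T_0^\circ$ be $T^\circ$ with every $D_j$ set to zero. A $\chi^2_1(\lambda)$ variable is, in law, the independent sum of $\chi^2_1$ and $\chi^2_0(\lambda)$. So $T^\circ$ has the law of $T_0^\circ+J$ with independent terms.

Apply (16) with $\Sigma=I$. It shows that the distribution functions of $T_0$ and $T_0^\circ$ differ by at most $C\ell^3N^{-1/2}$. Adding $J$ to both cannot increase this distance. Hence
$$\sup_x|\operatorname{pr}(T\le x)-\operatorname{pr}(T_0+J\le x)|\le C\ell^2(\ell+\kappa)N^{-1/2}.\tag{18}$$

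**Step 3.** Let $K=(x-\mu)_+/\sigma$. If $\kappa\le40(\ell+K)$, then (18) gives (5).

Otherwise $x\le\mu+D/40$ and $\ell\sigma\le D/40$, so the middle expression in (15) is at most $D/4$. Both $T^\circ$ and $T_0+J$ have variance at most $5\sigma D$. Both have mean at least $\mu+D-\sum_{\mathcal A}k_j^{-2}\ge\mu+D-\sigma$, by Lemma A.2(a), (8) and (9). Lemma A.2(b) with $t=D/2$ bounds both probabilities in (5) by $e^{-\kappa/40}+C/N\le C/N$. This completes the proof of (5).

Chebyshev's inequality gives $x_H\le\mu+\sigma\alpha^{-1/2}$. It also gives $q_\nu/n\le\mu+\sigma\alpha^{-1/2}$, because $\mu\ge\nu/n$ and $\sigma^2\ge2\nu/n^2$. The remaining assertions follow. ∎

*Proof of Proposition 5.2.* Put $a=n^{-1/2}$, and consider the two correlation matrices with
$$(\rho_{12},\rho_{13},\rho_{23})=(a,a,a)\quad\text{and}\quad(a,0,(2a^2-2a^3)^{1/2}).$$
They share $\rho_{12}$ and the determinant $1-3a^2+2a^3$, so they share $(D_2,D_3)$. The statistic $T=\sum_j\log(S_n)_{jj}-\log\det S_n$ has the same mean under both.

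By Bartlett's decomposition with variable $j$ placed first, the variances and covariance of $\log(S_n)_{jj}$ and $\log\det S_n$ are free of $\Sigma$. For $i\ne j$, expand the even function $y\mapsto\log\|y\|^2$ on $\mathbb R^n$ in Hermite polynomials. Its component of degree two is $(\|y\|^2-n)/n$, and its variance is $O(1/n)$. Hence
$$\operatorname{cov}\{\log(S_n)_{ii},\log(S_n)_{jj}\}=2\rho_{ij}^2/n+O(\rho_{ij}^4/n).$$
The two values of $\sum_{i<j}\rho_{ij}^2$ differ by $2a^3$. The two second moments of $nT$ therefore differ by $8n^{-1/2}+O(n^{-1})$.

If the stated approximation existed, the two distribution functions of $nT$ would differ at $y\ge0$ by $O\{(1+y)n^{-1/2-\gamma}\}$. Lemma A.1, with $\tau_j=O(1/n)$, shows that every moment of $nT$ is $O(1)$. Integrate the difference against $2y\,dy$, splitting the range at $n^{\gamma/4}$. The second moments would then differ by $o(n^{-1/2})$, a contradiction. ∎

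*Proof of Corollary 5.3.* By (6) it suffices to study $\operatorname{pr}(T_0+J\le x_H)$. If $D/\sigma\to0$, then $J=o_p(\sigma)$ and Lemma A.2(b) gives the limit $1-\alpha$. If $D/\sigma\to\infty$, then (8) and Chebyshev's inequality give the limit zero.

For necessity, suppose that $D/\sigma\ge t>0$ along a subsequence. Then
$$1-\alpha-\operatorname{pr}(T_0+J\le x_H)\ge\operatorname{pr}(J\ge D/2)\operatorname{pr}(x_H-t\sigma/2<T_0\le x_H).$$
The first factor is at least $t/\{4(t+4)\}$, by (8) and the Paley–Zygmund inequality.

For the second, use Lemma A.2(b) to choose $t'\in(0,t/2]$, depending only on $t$ and $\alpha$, such that $\operatorname{pr}(T_0\le x_H-t'\sigma)\ge(1-\alpha)/2$. Each $y\in[x_H-t'\sigma,x_H]$ then has probability at least $\beta=\min\{\alpha,(1-\alpha)/2\}$ on either side of it.

By unimodality, the density $f$ of $T_0$ is at most $f(y)$ on one of these sides. By Chebyshev's inequality, that side has probability at least $\beta/2$ within distance $\sigma(2/\beta)^{1/2}$ of $\mu$. Thus $f(y)\ge\beta^{3/2}/(6\sigma)$, and the second factor is at least $t'\beta^{3/2}/6$. ∎

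*Proof of Corollary 5.4.* (a) Index the $\nu$ terms of (2) by $i$. Their parameters $k(i)$ all equal $n\{1+o(1)\}$. By Lemma A.2(a), we can construct
$$T_0+J=\sum_i\bigl[\{\delta_i+k(i)^{-1/2}\zeta_i\}^2+B_i'\bigr],$$
where $\sum_i\delta_i^2=D$, the $\zeta_i$ are standard normal, and all the random variables are independent.

Put $U=\sum_i(n^{1/2}\delta_i+\zeta_i)^2\sim\chi^2_\nu(nD)$. The difference $n(T_0+J)-U$ has mean $b$ and variance $o(\nu+nD)=o(\operatorname{var}U)$. Lemma A.2(b) therefore gives
$$\sup_x|\operatorname{pr}\{n(T_0+J)\le x\}-F_{\nu,nD}(x-b)|\to0.$$
With Theorem 5.1, this proves the assertion for $\mathcal M_\chi$. Taking $D=0$ shows that $nx_H-b=q_\nu+o(\nu^{1/2})$. Another use of Lemma A.2(b) gives the assertion for $\mathcal M$.

(b) Put $p=\max_jp_j$ and $k_0=n-d+1$. Then $N\ge d-p-1\to\infty$. For $1\le i\le d-p-1$, the parameter $k=k_0+i-1\le k_0i$ occurs $i$ times in (2). Hence
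$$k_0^2\sigma^2\ge2\sum_{i=1}^{d-p-1}i^{-1}\to\infty.$$
By Lemma A.2(a), the third cumulant of $T_0$ is at most $8\sigma^2/k_0=o(\sigma^3)$. Since $T_0$ is infinitely divisible with positive jumps, its third cumulant bounds the remainder in the quadratic expansion of its log characteristic function. So $(T_0-\mu)/\sigma$ tends to $N(0,1)$, and $x_H=\mu+\sigma\{z_\alpha+o(1)\}$.

Finally, $\operatorname{var}J\le4D/k_0=o(\sigma D)$, so $J=D+o_p(\sigma+D)$. Apply (6) along subsequences on which $D/\sigma$ converges in $[0,\infty]$. ∎

*Proof of Theorem 5.5.* By passing to subsequences, assume that $\nu$ is constant or tends to infinity.

**Alternatives.** Under $\Sigma_0$, let $e^j$ be the standardised error of $Y^j$ given its parents. Let $\xi^j\in\mathbb R^{r_j}$ consist of the errors from regressing the other predecessors on the parents of $j$, linearly transformed to have identity covariance. Both are fixed linear functions of $Y$.

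For $\gamma=(\gamma_j)\in\mathbb R^\nu$, let $\Sigma_\gamma$ be the covariance matrix under which the variables $e^j-\gamma_j^{\mathrm T}\xi^j$ are independent standard normal. The map from $Y$ to these variables is triangular, with Jacobian free of $\gamma$. So the Kullback–Leibler divergence from $N(0,\Sigma_0)$ to $N(0,\Sigma_\gamma)$ is $\|\gamma\|^2/2$.

If $\|\gamma\|\to0$, it follows that the eigenvalues of $\Sigma_0^{-1}\Sigma_\gamma$ tend uniformly to one. Every conditional variance then changes by a uniform factor $1+o(1)$. Under $\Sigma_\gamma$, therefore,
$$D=\sum_j\log\{1+\operatorname{var}_\gamma(\gamma_j^{\mathrm T}\xi^j\mid Y^{\mathrm{pa}(j)})\}=\|\gamma\|^2\{1+o(1)\}.\tag{19}$$

**Likelihood ratios.** Work under $\Sigma_0$. Let $\Xi_j$ be the $n\times r_j$ matrix of observations on $\xi^j$, and put
$$G_j=\Xi_j^{\mathrm T}\Xi_j/n,\qquad\zeta_j=(nG_j)^{-1/2}\Xi_j^{\mathrm T}e_j.$$
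The matrix $G_j$ is $\mathcal F_{j-1}$-measurable, and $\zeta_j$ is standard normal given $\mathcal F_{j-1}$. Thus $\zeta=(\zeta_j)\sim N(0,I_\nu)$. The block-diagonal matrix $G$ with blocks $G_j$ satisfies
$$E\|G-I\|_F^2=\sum_jr_j(r_j+1)/n\le\nu d/n.\tag{20}$$
With $h=n^{1/2}\gamma$, the likelihood ratio of $\Sigma_\gamma$ to $\Sigma_0$ is $\exp(h^{\mathrm T}G^{1/2}\zeta-h^{\mathrm T}Gh/2)$.

Let $L$ be its average over a prior for $h$, and let $L_0$ be the same expression with $G$ replaced by $I$. For constant $\nu$, take the uniform prior on $\|h\|^2=\lambda$. Then (20) gives $L/L_0\to1$ in probability, and $EL_0^2\le e^\lambda$.

For $\nu\to\infty$, take the prior $N(0,tI)$ with $t=\lambda/\nu$, so that $t^2\nu=O(1)$. Then $EL_0^2=(1-t^2)^{-\nu/2}=O(1)$. Put
$$f(x)=\frac{tx}{1+tx},\qquad g(x)=f(x)-\log(1+tx),\qquad M=f(G)-f(I).$$
Gaussian integration gives
$$2\log(L/L_0)=(\zeta^{\mathrm T}M\zeta-\operatorname{tr}M)+\operatorname{tr}\{g(G)-g(I)\}.$$
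The first term is a sum of martingale differences over $j$. Since $|f'|\le t$, its variance is at most $2t^2\nu d/n\to0$.

For the second term, $|g'(x)|\le t^2x$, so $|g(x)-g(1)|\le t^2\{|x-1|+(x-1)^2\}$ for $x\ge0$. By (20), its expected absolute value is at most $t^2\nu\{(d/n)^{1/2}+d/n\}\to0$. Again $L/L_0\to1$ in probability.

**Conclusion.** In both cases $L_0$ is uniformly integrable and $EL=EL_0=1$. Hence $E|L-L_0|=2E(L_0-L)_+\to0$. Moreover $L_0$ is increasing in $\|\zeta\|$. By the Neyman–Pearson lemma, the prior average of $\operatorname{pr}_{\Sigma_\gamma}(H\in\mathcal M')$ is at least
$$E(L_01_{\|\zeta\|^2\le q_\nu})-o(1).$$
For constant $\nu$ this expectation is $F_{\nu,\lambda}(q_\nu)$. For $\nu\to\infty$ it is $F_{\nu,0}\{q_\nu/(1+t)\}$, which like $F_{\nu,\lambda}(q_\nu)$ equals $\Phi\{z_\alpha-\lambda/(2\nu)^{1/2}\}+o(1)$.

Finally, $\|h\|^2/\lambda\to1$ in prior probability and $\lambda/n=O(d/n)\to0$. By (19), the prior probability that $|nD/\lambda-1|\le\varepsilon$ tends to one, and the result follows. ∎

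## B Proofs for Section 6

**Lemma B.1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $H$ has at most $s$ edges, that every $p_j\le n/2$, and that $\log2d\le u\le c_0n$. With probability at least $1-Ce^{-u}$,*
$$|T-\mu-D-(W-EW)|\le C\Bigl[\frac{\{u(d+s+u)\}^{1/2}}{n}+\Bigl(\frac{uD}{n}\Bigr)^{1/2}+\Bigl(\frac un\Bigr)^{1/2}D\Bigr].$$

*Proof.* For every vertex put $n_j=n-p_j$, $A_j=\|(I-P_j)e_j\|^2$ and $A_j'=\|P_je_j\|^2$. Successive conditioning shows that the $A_j$ and $A_j'$ are independent $\chi^2_{n_j}$ and $\chi^2_{p_j}$ variables.

The variable $\tilde T=\sum_j\log(A_j/V_j)$ has the law of $T_0$. Also $W=\sum_j\{\|e_j\|^2/n-1-\log(V_j/n)\}$. With $\psi(y)=y-1-\log y$, it follows that
$$\tilde T-W=-\sum_j\psi(A_j/n_j)+\sum_j\frac{p_jA_j}{nn_j}-\sum_j\frac{A_j'}{n}+\text{constant}.$$

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) in the following form. If independent variables satisfy $\operatorname{pr}(|U_i|>a_it)\le2e^{-t}$ for all $t>0$, then
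$$\Bigl|\sum_i(U_i-EU_i)\Bigr|\le C\Bigl\{\Bigl(u\sum_ia_i^2\Bigr)^{1/2}+u\max_ia_i\Bigr\}$$
with probability at least $1-2e^{-u}$.

Chernoff's bound gives $\operatorname{pr}\{n_j\psi(A_j/n_j)>2t\}\le2e^{-t}$, so the first sum has $d$ terms with $a_j\le4/n$. Each of the other two sums is a weighted sum of independent $\chi^2_1$ variables. The weights are at most $1/n$, and their squares total at most $s/n^2$. Hence, with probability at least $1-6e^{-u}$,
$$|\tilde T-\mu-(W-EW)|\le C\{u(d+s+u)\}^{1/2}/n.\tag{21}$$

Next, Lemma A.1 gives
$$T-\tilde T=\sum_{j\in\mathcal A}\{\log(1+\tau_jX_j/A_j)+\log(1+\theta_j)\},\qquad\theta_j=\frac{2Z_j(\tau_jX_j)^{1/2}}{A_j+\tau_jX_j}.$$
Let $\eta=6(u/n)^{1/2}$. Let $E_j$ now be the event that $|X_j/n_j-1|$, $|A_j/n_j-1|$ and $|Z_j|n_j^{-1/2}$ are all at most $\eta$. Then $\operatorname{pr}(E_j^c)\le6e^{-2u}$, so all these events hold with probability at least $1-3e^{-u}$.

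Note that $\tau_j/(1+\tau_j)\le\min(D_j,1)$. On $E_j$, for $c_0$ small enough, it follows that
$$|\log(1+\tau_jX_j/A_j)-D_j|\le C\eta D_j,\qquad|\theta_j|\le C|Z_j|\{\min(D_j,1)/n\}^{1/2}\le\tfrac12.$$
Consequently $|\log(1+\theta_j)-\theta_j|\le C\eta^2D_j$ on $E_j$.

Since $A_j=Q_j+Z_j^2$, the variable $\theta_j1_{E_j}$ is symmetric given $\mathcal F_{j-1}$. For real $t$, therefore,
$$E\{\exp(t\theta_j1_{E_j})\mid\mathcal F_{j-1}\}\le E\cosh\{CtZ_j(D_j/n)^{1/2}\}\le\exp(Ct^2D_j/n).$$
Thus $|\sum_j\theta_j1_{E_j}|\le C(uD/n)^{1/2}$ with probability at least $1-2e^{-u}$. On the intersection of these events, $|T-\tilde T-D|\le C\{\eta D+(uD/n)^{1/2}\}$. Adding (21) completes the proof. ∎

*Proof of Theorem 6.1.* Adjoin the edgeless graph to $\mathcal H$, which preserves (7). Take $u=2\log(d|\mathcal H|)$. By (7), $u=o(d)$ and $u(d+s+u)=o(d^2)$. Moreover
$$\sigma_*^2\ge d(d-1)/n^2,\qquad(uD/n)^{1/2}\le(u/d)^{1/2}(d/n+D).$$
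Apply Lemma B.1 to each graph in its own ordering; $W$ does not depend on the ordering. There is a sequence $\varepsilon_n\to0$, free of $\Sigma$, such that with probability at least $1-C/d^2$,
$$|T_H-\mu_H-D_H-\sigma_*Z|\le\varepsilon_n(\sigma_*+D_H)\quad\text{for all }H\in\mathcal H.\tag{22}$$

First take $\Sigma=I$, so that every $D_H$ vanishes. For the edgeless graph, $(T_H-\mu_H)/\sigma_*$ tends to $N(0,1)$ by the proof of Corollary 5.4(b). By (22), so does $Z$, and the law of $Z$ is free of $\Sigma$. Applying (22) to the other graphs, still with $\Sigma=I$, gives
$$x_H=\mu_H+\sigma_*\{z_\alpha+o(1)\}\quad\text{uniformly in }H\in\mathcal H.\tag{23}$$

Now let $\Sigma$ be arbitrary. On the event (22), a graph $H$ is included if
$$(1+\varepsilon_n)D_H\le\sigma_*\{z_\alpha-Z-o(1)\},$$
and is excluded if
$$(1-\varepsilon_n)D_H>\sigma_*\{z_\alpha-Z+o(1)\}.$$
Since $Z=O_p(1)$, the theorem follows. ∎

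**Remark B.1.** Condition (7) cannot be weakened to $O(d^2)$. Let $\Sigma=I$, $d\to\infty$ and $d/n\to0$. Let $\mathcal H$ consist of the $2^{d-1}$ subgraphs of a directed path, all of which are correct. Equation (23) still holds, because it can be proved one graph at a time.

Including the edge $j-1\to j$ reduces the statistic by $U_j=-\log(1-\hat\rho_{j-1,j}^2)$, where $\hat\rho$ denotes the correlation computed from $S_n$. The $U_j$ are independent copies of $B_{n-1}$. As $\sigma_*\sim d/n$,
$$\min_{H\in\mathcal H}(T_H-\mu_H)=\sigma_*\{Z+o_p(1)\}-\sum_j(U_j-EU_j)_+=\sigma_*\{Z-\kappa_0+o_p(1)\},$$
where $\kappa_0=E(\chi^2_1-1)_+>0$. The probability that $\mathcal M\cap\mathcal H$ is empty therefore tends to $1-\Phi(z_\alpha+\kappa_0)$, which is less than $\alpha$.
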